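# Asymptotics for local bin estimators on an interval: the price of a densitogram

Claude

*Autonomous unpublished manuscript*

### Abstract

Berlinet, Hobza and Vajda gave the name densitogram to a bona fide density estimate computed locally from the counts of a few bins. This paper asks how few bins suffice. We consider estimators on $[0,1]$, linear or not, based on nonrandom partitions. Each count acts only on an interval near its bin, and at most $q$ counts act at any point. Let $m\ge3$, and let the densities have $r\ge 2m$ bounded derivatives, with no positive lower bound assumed. The least $q$ giving a worst-case mean integrated absolute error $O(n^{-m/(2m+1)})$ is $\log_3m+O(1)$ if the estimate must be nonnegative, $\log_2m+O(1)$ if it must integrate to 1, and exactly $m$ if it must do both. The logarithmic values are reached with bins that are finite unions of intervals. For nonnegative estimates we find, for every $q\ge2$, the exact limit of the best exponent as $r\to\infty$. For $q=2$ this limit is $3/7$, whereas estimates integrating to 1 cannot improve on the rate $n^{-2/5}$ of piecewise linear histograms.

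AMS subject classification: Primary 62G07. Secondary 62C20, 62G20.

Key Words: Nonparametric density estimation. Histogram. Densitogram. Bona fide density. Mean integrated absolute error. Rate of convergence. Saturation.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution $\mu$ and density $f$ on $[0,1]$. An estimator $f_n$ is judged by its *expected error* $E\|f_n-f\|$, where $\|\cdot\|$ is the $L_1$-norm. We write $|A|$ for Lebesgue measure, $\Pi_k$ for the real polynomials of degree at most $k$, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$.

Let $\mathcal P_n=\{A_j\}$ be a finite nonrandom partition of $[0,1]$ into Borel sets (*bins*), and let $N_j$ be the number of observations in $A_j$. To each bin we attach a nonrandom interval $U_j\subset[0,1]$, possibly empty, called its *window*. Locality is required only in the weak form

$$\operatorname{diam}(A_j\cup U_j)\le 1/10. \tag{1}$$

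A *local bin estimator* is an integrable function

$$f_n(x)=\Psi\big(x;\,(N_j:x\in U_j)\big), \tag{2}$$

where $\Psi$ is measurable and otherwise arbitrary. Bins, windows and $\Psi$ may depend on $n$. The bin $A_j$ is *read* at $x$ if $x\in U_j$. The estimator has *width* $q$ if at most $q$ bins are read at each point. Such an estimate can be traced from left to right by fetching every count once and holding at most $q$ counts at a time.

The estimator is *nonnegative* if $f_n\ge0$ for every sample, and *normed* if $\int f_n=1$ for every sample. Following Berlinet, Hobza and Vajda (2002), we call it a *densitogram* if it is both.

The histogram is a densitogram of width 1, with rate $n^{-1/3}$. Several estimators of width 2 reach $n^{-2/5}$. The frequency polygon (Scott (1985)) is nonnegative, but on nonuniform partitions it is in general not normed. The piecewise linear histogram (PLH) of Beirlant, Berlinet and Györfi (1999) is normed, but can be negative. Berlinet et al (2002) studied a generalized PLH (GPLH) whose split points can be chosen so that it is a density more often. They were motivated by on-line applications, which need an estimate that is both simple and a true density. They observed a slight increase of the error, and described it as the price of a densitogram.

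This price vanishes if the width is unrestricted. Nonnegative kernels cannot improve on $n^{-2/5}$ (Devroye and Penrod (1984)), but faster rates are obtained by giving up either the sign or the integral (cf. Terrell and Scott (1980)). A global correction then restores both without increasing the error (Devroye and Györfi (1985), Gajek (1986)). After such a correction, however, each value of the estimate depends on all the counts.

Faster rates from binned data are usually obtained by matching areas with splines or polynomials (Boneva, Kendall and Stefanov (1971), Minnotte (1998)). With $q$ bins per polynomial piece this gives $n^{-q/(2q+1)}$. Turner, Liu and Rigollet (2020) used piecewise interpolation to make minimax estimators quick to evaluate, and Quan and Lin (2022) studied total memory in one-pass regression. These works do not give lower bounds in terms of the number of counts read at a point.

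We show that within the model (1), (2) the price is exponential. For sufficiently smooth densities, which may have zeros, a densitogram needs width $m$ to reach the rate $n^{-m/(2m+1)}$, $m\ge3$. If either of its two defining properties is dropped, a width logarithmic in $m$ suffices. The base of the logarithm depends on which property is kept.

Section 2 states the results. Section 3 gives the examples that attain the rates. Section 4 proves the lower bounds.

## 2 Expected errors of local bin estimators

Let $\mathcal F_r(L)$ be the class of $r$ times continuously differentiable densities on $[0,1]$ whose derivatives of orders $0,\dots,r$ are bounded by $L$ in absolute value. Put

$$\rho_n(\gamma)=n^{-\gamma/(2\gamma+1)},\qquad g_q=\frac{7\cdot3^{q-2}-1}{2}.$$

Thus $g_2=3$ and $g_{q+1}=3g_q+1$. A sequence of estimators *attains* $\rho_n(\gamma)$ on $\mathcal F_r$ if $\sup_{f\in\mathcal F_r(L)}E\|f_n-f\|=O(\rho_n(\gamma))$ for every $L$.

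The lower bounds need only a finite-dimensional model. Fix $C^\infty$ densities $\varphi_0$ and $\varphi_1$ supported in $[0,1/4]$ and $[3/4,1]$ respectively. Let $\mathcal G$ be the set of densities in the linear span of $\Pi_{q+1}$, $\varphi_0$ and $\varphi_1$. This set is compact, so for every $r$ it lies in some $\mathcal F_r(L)$.

**Theorem 1.** For $q\ge2$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every local bin estimator of width $q$ satisfies

$$\sup_{f\in\mathcal G}E\|f_n-f\|\ge c\,\rho_n(\gamma)$$

with the following values of $\gamma$.

(i) In all cases, $\gamma=g_q$.

(ii) If the estimator is normed, $\gamma=2^q-1$. If moreover $q=2$, then $\gamma=2$.

(iii) If the estimator is a densitogram, $\gamma=q$ for odd $q$, and $\gamma=q+1-1/(4q^2)$ for even $q$.

**Theorem 2.** Let $r\ge1$ and write $\gamma_r=(1/\gamma+1/r)^{-1}$. The following rates are attained by local bin estimators of width $q$ whose bins are finite unions of intervals.

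(i) For $q\ge2$ and $\gamma=g_q$, nonnegative estimators attain $\rho_n(\gamma_r)$ on $\mathcal F_r$.

(ii) For $q\ge4$ and $\gamma=2^{q-3}-1$, normed estimators attain $\rho_n(\gamma_r)$ on $\mathcal F_r$.

(iii) For $q\ge1$, densitograms attain $\rho_n(q)$ on $\mathcal F_q$.

(iv) If $\mathcal F_r(L)$ is restricted to densities $f\ge1/L$, the rate in (ii) is attained by densitograms.

Part (iii) is the standard area-matching construction and is included for comparison.

Define the *order* of a class of estimators as the supremum of those $\gamma$ for which some sequence in the class attains $\rho_n(\gamma)$ on some $\mathcal F_r$. Since $\gamma_r\to\gamma$ as $r\to\infty$, the two theorems give the next result.

**Corollary 1.** For local bin estimators of width $q\ge2$:

- the order of the nonnegative estimators is exactly $(7\cdot3^{q-2}-1)/2$;
- the order of the normed estimators lies between $\max\{q,2^{q-3}-1\}$ and $2^q-1$, and equals 2 if $q=2$;
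- the order of the densitograms lies in $[q,q+1)$, and equals $q$ if $q$ is odd or $q=2$.

| width | nonnegative | normed | densitogram |
|---|---|---|---|
| 2 | 3 | 2 | 2 |
| 3 | 10 | 3 to 7 | 3 |
| 7 | 850 | 15 to 127 | 7 |
| 9 | 7654 | 63 to 511 | 9 |

**Table 1.** Orders given by Corollary 1.

If $\gamma\ge2m$ and $r\ge2m$, then $\gamma_r\ge m$. This permits a comparison on a single smoothness class.

**Corollary 2.** Let $m\ge3$ and $r\ge2m$ be integers. The least width with which local bin estimators attain $n^{-m/(2m+1)}$ on $\mathcal F_r$ is

$$\log_3m+O(1),\qquad \log_2m+O(1),\qquad m$$

for nonnegative estimators, normed estimators and densitograms respectively. The terms $O(1)$ are bounded by absolute constants.

**Remark 1.** The rate $n^{-2/5}$ of the PLH and GPLH cannot be improved by any normed local bin estimator of width 2, whatever its bins, its formula and the smoothness class. A nonnegative estimator of width 2 reaches $n^{-3/7+\varepsilon}$ for any $\varepsilon>0$ once $r$ is large enough.

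**Remark 2.** By Theorem 2(iv) and Theorem 1(iii), the linear growth of the order of densitograms is caused by densities that come close to zero.

**Remark 3.** We do not determine the exact order of normed estimators for $q\ge3$, or of densitograms for even $q\ge4$. The lower bounds allow arbitrary Borel bins, but they use the assumptions that the partition is nonrandom and that the windows are intervals. The constants in Theorem 2 depend on $r$ and $q$, and no claim is made about moderate sample sizes.

## 3 Examples: Estimators attaining the rates

This section proves Theorem 2. Constants may depend on $q$ and $r$, and in error bounds also on $L$. Adding a few tabulated corrections of decreasing size is a familiar idea in computer arithmetic (see de Dinechin and Tisserand (2005)). The statistical point here is that a small correction tolerates a noisy count. It can therefore be tabulated on a much finer grid.

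**Lemma 1.** Let $\gamma>0$ and a positive integer $M$ be fixed. Suppose that for every small $h$ with $1/h\in M\mathbb N$ we are given finitely many densities $a_j$ on $[0,1]$, numbers $\pi_j>0$, and functions $w_j$ vanishing outside intervals $U_j$. Assume that no point lies in more than $q$ of these intervals, that $\sum_j|w_j|\le C$, and that

$$\Big|\sum_jw_j(u)\int a_jP-P(u)\Big|\le Ch^\gamma\|P\|_\infty\quad(P\in\Pi_{r-1}),\qquad \sum_j\pi_j^{-1/2}\int|w_j|\le Ch^{-1/2}. \tag{3}$$

(a) If $\sum_j\pi_ja_j\le1$, then nonnegative estimators of width $q$ attain $\rho_n(\gamma_r)$ on $\mathcal F_r$.

(b) If $\pi_j=\int w_j$ and $\sum_j\pi_ja_j=1+O(h^\gamma)$ uniformly, then normed estimators of width $q$ do so.

**Proof.** Put $\phi_j=\pi_ja_j$ in case (a), and $\phi_j=\pi_ja_j/\sum_k\pi_ka_k$ in case (b). Cut $[0,1]$ into intervals $I$ of length at most $h^\gamma$. In each $I$, allot disjoint subintervals of lengths $\int_I\phi_j$ to the sets $A_j$. Then

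$$\Big|\pi_j^{-1}\int_{A_j}P-\int a_jP\Big|\le Ch^\gamma\|P\|_\infty\qquad(P\in\Pi_{r-1}).$$

In case (b) the sets $A_j$ form a partition. In case (a) the remainder is one more bin, with empty window.

Now cut $[0,1]$ into cells of length $H\le1/10$ and copy the bins and windows affinely into each cell. With $u\in[0,1]$ the relative position of $x$ in its cell, define

$$f_n(x)=\sum_jw_j(u)\,v_j,\qquad v_j=\frac{N_j}{nH\pi_j}, \tag{4}$$

using the counts of that cell. As a function of $u$, the density is a bounded element of $\Pi_{r-1}$ plus $O(H^r)$. Also $|A_j|\le C\pi_j$, so $\operatorname{var}v_j\le C/(nH\pi_j)$. Hence (3) gives

$$E\|f_n-f\|\le C\big(h^\gamma+H^r+(nHh)^{-1/2}\big).$$

Balancing the three terms gives $\rho_n(\gamma_r)$. In case (a) take the positive part, which does not increase the error. In case (b) the integral of (4) over a cell is $\sum_jN_j/n$, so $f_n$ is normed. ∎

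Let $K_u(y)$ be the reproducing kernel of $\Pi_{r-1}$ in $L_2[0,1]$, so that $\int K_uP=P(u)$ and $\int_0^1K_u\,du=1$. Write $K[z_1,\dots,z_i]$ for its divided differences in $u$, with repeated nodes allowed. These are uniformly bounded functions of $y$, with integral zero when $i\ge2$.

In Examples 1 and 2 we use nested regular grids of meshes $\ell_1>\ell_2>\cdots$. For a point $u$, let $I_i$ be the interval of the $i$-th grid containing $u$, and let $z_i$ be its left endpoint. Each interval $I_i$ is the window of one density, written $a_i$, which depends on $I_i$ only. The number $\kappa>0$ is a small constant.

**Example 1 (nonnegative estimators).** Take $\ell_1=h$, $\ell_2=h^3$ and $\ell_i=h^{2g_{i-1}+1}$ for $3\le i\le q$. Then $\ell_2\cdots\ell_i=h^{g_i}$. With $t=h/\kappa$, put

$$a_1=(1-t)\frac{\mathbf 1_{I_1}}h+t,\qquad a_2=1+\frac{1-t}t\Big(\frac1h\int_{I_1}K_v\,dv-K_{z_2}\Big),$$

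$$a_i=a_2+\kappa K[z_2,\dots,z_i]\qquad(3\le i\le q).$$

The bracket in $a_2$ is $O(h)$. For small $\kappa$ and $h$, all these functions are therefore densities, and $a_i\le2$ for $i\ge2$.

As a functional on $\Pi_{r-1}$, the combination $(a_1-ta_2)/(1-t)$ is evaluation at $z_2$. Choose

$$w_1=\frac1{1-t},\qquad w_i=\frac1\kappa\prod_{s=2}^{i-1}(u-z_s)\quad(i\ge3),\qquad w_2=-\frac t{1-t}-\sum_{i\ge3}w_i.$$

Then $\sum_iw_i\int a_iP$ is Newton's interpolation polynomial of $P$ at $z_2,\dots,z_q$. Its error at $u$ is at most $Ch^{g_q}\|P\|_\infty$. Moreover $|w_i|\le C(\ell_i/h)^{1/2}$ for every $i$.

Give each density of level $i$ the number $\pi_j=\ell_i/(2q)$. Then (3) holds and $\sum_j\pi_ja_j\le1$. Lemma 1(a) proves Theorem 2(i).

**Example 2 (normed estimators).** Let $p=q-3$ and $\ell_i=h^{2^{i-1}}$ for $1\le i\le p$. For a large constant $M$, put $J_k=[(k-1)/M,k/M)$ and

$$s_k=1+\kappa\int_0^{k/M}(K_v-1)\,dv\qquad(0\le k\le M).$$

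The densities $s_0=s_M=1$ are treated as a single one, with window $[0,1]$. For $0<k<M$, the density $s_k$ has window $J_k\cup J_{k+1}$. For $u\in J_k$, set

$$a_1=2-s_k+4\Big(K_{z_1}-M\int_{J_k}K_v\,dv\Big),\qquad a_i=1+\kappa K[z_1,\dots,z_i]\quad(2\le i\le p).$$

For small $\kappa$ and large $M$, all these functions are densities. With $\omega_i=\kappa^{-1}\prod_{s<i}(u-z_s)$, Newton's formula gives, uniformly,

$$K_u=\frac12s_0+\frac M\kappa(s_k-s_{k-1})+\frac14s_k+\frac14a_1+\sum_{i=2}^p\omega_i(a_i-s_0)+O(h^{2^p-1}). \tag{5}$$

Let the $w_j$ be the coefficients in (5), and put $\pi_j=\int w_j$. The width is $p+3=q$.

The second term of (5) contributes nothing to any $\pi_j$. Thus $\pi_j=1/(4M)$ for $s_1,\dots,s_{M-1}$, and $\pi_j\ge1/2-O(h)$ for $s_0$. At level $i$ the weights are positive almost everywhere on their windows and at most $C\ell_i/h$. The $1/\ell_i$ densities of that level therefore contribute at most $Ch^{-1/2}$ to the second sum in (3). Finally, integrating (5) in $u$ gives $\sum_j\pi_ja_j=1+O(h^{2^p-1})$. Lemma 1(b) proves Theorem 2(ii).

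**Example 3 (densitograms).** Split each cell of length $H$ into $q$ equal intervals. On the cell, let $\tilde f\in\Pi_{q-1}$ have the empirical masses as its integrals over these intervals. It exists and is unique, since a polynomial with $q$ zero integrals has $q$ zeros. The computation of Lemma 1 gives

$$E\|\tilde f-f\|\le C\big(H^q+(nH)^{-1/2}\big).$$

On each cell, replace $\tilde f$ by the multiple of $\tilde f^+$ with the same integral. This moves it in $L_1$ by $2\int\tilde f^-\le2\|\tilde f-f\|$. The choice $H\asymp n^{-1/(2q+1)}$ proves Theorem 2(iii).

**Example 4 (densitograms for positive densities).** We limit the fluxes in Example 2, in the spirit of Boris and Book (1973). Let $v_k$ be the normalized count (4) belonging to $s_k$, and let $\eta=\kappa/(8M)$. In the term $(M/\kappa)(v_k-v_{k-1})$ only, replace every $v_k$ by the nearest point of $[(1-\eta)v_0,(1+\eta)v_0]$.

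This term still has integral zero over the cell, and its absolute value is now at most $v_0/4$. Since $\sum_{i\ge2}\omega_i\le1/4$ for small $h$, the estimate is nonnegative and normed.

If $f\in\mathcal F_r(L)$ and $f\ge1/L$, then $|Ev_k-Ev_0|\le\eta Ev_0$ for large $n$. The expected change of $v_k$ is then at most

$$E|v_k-Ev_k|+2E|v_0-Ev_0|\le C(nH)^{-1/2}.$$

This proves Theorem 2(iv).

## 4 Proof of Theorem 1

Fix a local bin estimator of width $q$, and put

$$R=\sup_{f\in\mathcal G}E\|f_n-f\|.$$

We may assume $R\le1/4$. Constants $c,C$ now depend only on $q$ and the fixed functions $\varphi_0,\varphi_1$. Bins of measure zero are almost surely empty and are discarded. We write $p_j=|A_j|$, and $\langle P\rangle_j$ for the mean of $P$ over $A_j$. For a set $\mathcal S$ of bins, $A_{\mathcal S}$ and $U_{\mathcal S}$ are the unions of its bins and of its windows.

Let $\Theta=\{G\in\Pi_{q+1}:\|G\|_\infty\le c_0\}$, where $c_0$ is so small that the densities $f_G=1+G-\varphi_1\int G$ lie between $1/2$ and $3/2$. Let $e(x)$ be the average of $E_{f_G}|f_n(x)-f_G(x)|$ over $G$ uniform on $\Theta$. Then $\int e\le R$.

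**Lemma 2.** For $x\in[0,1/2]$ and $P\in\Pi_{q+1}$,

$$|P(x)|\le Ce(x)\Big(\|P\|_\infty+\sum_{j:\,x\in U_j}\sqrt{np_j}\,|\langle P\rangle_j|\Big). \tag{6}$$

If the same bins are read throughout an interval $I\subset[0,1/2]$, then

$$\int_Ie\ge c|I|^{q+1}. \tag{7}$$

**Proof.** We use Le Cam's two-point argument. Scale $P$ so that the bracket in (6) equals a small constant $\eta\le c_0/2$, and take $G\in\Theta/2$.

The bins read at $x$ lie within $1/10$ of $x$, where $\varphi_1=0$. Their complement has $f_G$-probability at least $2/5$. Classify one observation into these bins and their complement. The $\chi^2$-divergence of its law under $f_{G+P}$ from its law under $f_G$ is at most

$$C\sum_{j:\,x\in U_j}p_j\langle P\rangle_j^2\le C\eta^2/n.$$

For small $\eta$, the two laws of $f_n(x)$ are thus within $1/2$ in total variation. So the two expected errors at $x$ add up to at least $|P(x)|/2$. Integration over $G\in\Theta/2$ gives (6).

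For (7), choose a nonzero $P\in\Pi_q$ with mean zero on all bins read in $I$. Then integrate (6) and use $\int_I|P|\ge c|I|^{q+1}\|P\|_\infty$. ∎

For a count vector $N$ with total $|N|\le n$, let $f(x;N)$ denote the right side of (2). On $[0,1/2]$ this is the estimate for an actual sample, obtained by placing the missing observations in $[3/4,1]$. The symmetric statement holds on $[1/2,1]$. Hence $f(\cdot\,;N)$ is well defined and integrable, and it is nonnegative if the estimator is.

**Lemma 3.** If the estimator is normed, there is a number $D$ with $1/2\le nD\le3/2$ and the following property. If $N$ and $N'$ have totals at most $n$ and differ only on a set $\mathcal S$ of bins, then for every Borel set $V\supset U_{\mathcal S}$,

$$\int_V\big(f(x;N)-f(x;N')\big)dx=D\sum_{j\in\mathcal S}(N_j-N_j'). \tag{8}$$

In particular, no window is empty.

**Proof.** Call two bins *neighbours* if they coincide or their windows meet. By (1), the neighbours of a bin lie within $1/5$ of each of its points. So for any two bins there is a third which is a neighbour of neither.

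Put $T(N)=\int f(x;N)dx$. For $|N|<n$, let $\Delta_j(N)$ be the change of $T$ when $N_j$ is increased by one. It depends only on the counts of the neighbours of $A_j$.

If $|N|=n-1$, then $\Delta_j(N)=1-T(N)$ does not depend on $j$. Move one observation between two bins, and take $A_j$ to be a neighbour of neither. This shows that the common value does not depend on $N$ either. Call it $D$. For smaller $|N|$, add observations to a non-neighbour of $A_j$ to see that $\Delta_j(N)=D$ again. Hence $T(N)=T(0)+D|N|$, which implies (8).

Under $\varphi_0$, the estimate equals $f(\cdot\,;0)$ on $[1/2,1]$, where $\varphi_0$ vanishes. Under $\varphi_1$ the same holds on $[0,1/2]$. Therefore $|1-nD|=|T(0)|\le2R\le1/2$. ∎

Lemma 5 of Berlinet et al (2002) uses area matching to bound the error of a GPLH from below by the variation of the underlying histogram. The next lemma is a counterpart for all normed local bin estimators.

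**Lemma 4.** If the estimator is normed, then $\sum_j\min\{np_j,\sqrt{np_j}\}\le CnR$.

**Proof.** Let $f=1$ and fix $j$. The union $B$ of the non-neighbours of $A_j$ has measure at least $3/5$. Redraw every observation in $A_j\cup B$ independently and uniformly on that set. The new count vector $N'$ has the same law as $N$. The bins in $B$ are not read on $U_j$, so (8), applied after emptying them, gives

$$D\,E|N_j-N_j'|\le2E\int_{U_j}|f_n-1|.$$

The variable $Z=N_j-N_j'$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $v=2np_j|B|/(p_j+|B|)\ge np_j$, and $EZ^4\le3v^2+v$. By Hölder's inequality,

$$E|Z|\ge\frac{v^{3/2}}{(EZ^4)^{1/2}}\ge\frac12\min\{v,\sqrt v\}.$$

Sum over $j$, using that each point lies in at most $q$ windows. ∎

The next two lemmas supply polynomials for use in (6). The first is a local form of the classical link between Wronskians and numbers of zeros (cf. Pólya (1922)). Zeros are complex and are counted with multiplicity.

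**Lemma 5.** Let $Y\subset\Pi_{q+1}$ be a subspace of dimension $s\ge1$ whose Wronskian has no zero at distance less than $\delta$ from the real point $x$. Then every nonzero $P\in Y$ has at most $s-1$ zeros at distance less than $c\delta$ from $x$.

**Proof.** By an affine change of variable, take $x=0$ and $\delta=1$. If no $c$ works, there are such spaces $Y_k$, of a common dimension $s$, and unit vectors $P_k\in Y_k$ with $s$ zeros tending to 0. Complete $P_k$ to an orthonormal basis of $Y_k$, for a fixed inner product, and pass to a convergent subsequence.

The limit basis is linearly independent, so its Wronskian is a nonzero polynomial. It vanishes at 0, because the first basis element has a zero of multiplicity at least $s$ there. By Hurwitz's theorem, the Wronskian of $Y_k$ has a zero in the open unit disc for large $k$. This is a contradiction. ∎

Order all bins by decreasing window length, breaking ties once and for all. Given $x$, we relabel the bins read at $x$ as $A_1,\dots,A_k$ in this order, and denote their window lengths by $\ell_1\ge\dots\ge\ell_k$. We put $\ell_j=0$ for $j>k$.

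**Lemma 6.** For all $x$ outside a set of measure at most $1/10$, the following hold.

(a) If $k\ge1$, then $\ell_k>0$ and $|x-\langle y\rangle_1|\ge c\ell_1$.

(b) Let $2\le i\le k$, let $d$ be the even number in $\{i,i+1\}$, and put $\alpha=\max_{j\le2}\langle|y-x|\rangle_j$. Then $c\ell_1\le\alpha\le1$, and there is a nonzero $P\in\Pi_{q+1}$ with $\langle P\rangle_1=\dots=\langle P\rangle_i=0$ and

$$|P(x)|\ge c\,\alpha^{d-i+1}\,\ell_2\cdots\ell_i\,\|P\|_\infty. \tag{9}$$

**Proof.** Let $z$ be the midpoint of $U_1$, and put $Y_0=\Pi_{i-1}\oplus\mathbb R(y-z)^d$. Choose successively subspaces $Y_0\supset Y_1\supset\dots\supset Y_i$ with $\dim Y_j=i+1-j$, such that $\langle\cdot\rangle_j$ vanishes on $Y_j$. Make the choice so that $Y_j$ depends only on $i$ and on the bins $A_1,\dots,A_j$.

A window $U$ of positive length meets at most $3q$ windows that are at least as long. Indeed, each of them covers length at least $|U|$ in the concentric interval of length $3|U|$. So a given bin occurs as $A_j$ in only a bounded number of the spaces $Y_j$.

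Remove from its window $U$ all points within $c|U|$ of a zero of one of their Wronskians, or of the centroid of the bin. Also remove the finitely many one-point windows. Since $\sum_j|U_j|\le q$, the removed set has measure at most $1/10$ for small $c$. Outside it, (a) holds, and (a) gives $\alpha\ge c\ell_1$.

Let $P$ span $Y_i$, and order its zeros $\xi_1,\xi_2,\dots$ by increasing distance from $x$. Missing zeros are placed at infinity. Lemma 5, applied to $Y_{i+1-s}$, gives $|\xi_s-x|\ge c\ell_{i+1-s}$ for $s\le i$. Hence also $|\xi_{i+1}-x|\ge c\ell_1$.

Write $P(y)=\sum_{s\le d}b_s(y-x)^s$ and $S=|P(x)|/(\ell_2\cdots\ell_i)$. The ratio $b_s/b_0$ is the $s$-th elementary symmetric function of the numbers $1/(x-\xi_t)$. Therefore

$$|b_s|\le CS\ell_1^{\,i-1-s}\qquad(0\le s\le d). \tag{10}$$

If $d=i+1$, the form of $Y_0$ also gives $|b_i|\le d\ell_1|b_d|$. In both cases $\|P\|_\infty\le C(S+|b_d|)$.

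It remains to bound $b_d$. Put $\sigma=\max_{j\le2}\langle(y-x)^d\rangle_j^{1/d}$, so that $\sigma\ge\alpha\ge c\ell_1$. If $\sigma\le2d\ell_1$, then (10) gives $|b_d|\le CS\sigma^{i-1-d}$. Otherwise use $\langle P\rangle_j=0$ for the maximizing $j$. As $d$ is even, Hölder's inequality yields

$$|b_d|\sigma^d\le\sum_{s<d}|b_s|\sigma^s\le CS\sigma^{i-1}+\tfrac12|b_d|\sigma^d,$$

and the same bound follows. Hence $\|P\|_\infty\le CS\alpha^{i-1-d}$, which is (9). ∎

The last two lemmas use nonnegativity and normalization together.

**Lemma 7.** For a densitogram, every set $\mathcal S$ of bins and every distribution $\mu$ with density in $\mathcal G$ satisfy

$$\mu(A_{\mathcal S})\le2\mu(U_{\mathcal S})+2R. \tag{11}$$

Moreover, for every $\ell>0$,

$$\sum_{j:\,|U_j|\le\ell}p_j\le CR\big(1+\sqrt{n\ell}\big). \tag{12}$$

**Proof.** In (8), let $N'$ be $N$ with the bins of $\mathcal S$ emptied. Since $f(\cdot\,;N')\ge0$, we get $\int_{U_{\mathcal S}}f_n\ge D\sum_{\mathcal S}N_j$. Taking expectations gives (11).

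In (12), the bins with $p_j\le4\ell$ satisfy $np_j\le(1+2\sqrt{n\ell})\min\{np_j,\sqrt{np_j}\}$, so Lemma 4 covers them. The set $\mathcal S$ of the remaining bins in the sum has $|U_{\mathcal S}|\le|A_{\mathcal S}|/4$. By (11) with $f=1$, it follows that $|A_{\mathcal S}|\le4R$. ∎

Given an interval $J$, call a bin *long* if its window contains $J$. Call it *short* if its window meets $J$ without containing it.

**Lemma 8.** There is $\theta_0>0$, depending only on $q$, such that the following holds for densitograms. Let $J\subset[0,1/2]$ have length $h$. Suppose that every short window has length at most $\theta_0h$, and that the short bins with windows inside $J$ have total measure at most $\tau h$, where $\tau\le\theta_0$.

(a) If there are at most $k$ long bins, where $k$ is even and $2\le k\le q-1$, then $R\ge ch^{k+1}$.

(b) If $q$ is even, there are exactly $q-1$ long bins, and $\tau\ge h^{q-1}$, then $R\ge ch^{q+1}\tau^{-1/(q-1)}$.

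**Proof.** In case (a) put $d=k$. In case (b) put $k=q-1$ and $d=q$. Let $x_0$ be the midpoint of $J$. The constants below do not depend on $\theta_0$, which is chosen last.

*Two densities.* Choose $P\in\Pi_k$ with mean zero on all long bins. Normalize it so that $|P|\le1$ on $[x_0-h/8,x_0+h/8]$ and the value $+1$ is taken there. Then

$$|P(y)|\le C(1+|y-x_0|/h)^k,$$

and $P\ge1/2$ on an interval $I_0$ of length $ch$ in the middle half of $J$.

For $\lambda\in[h,1]$, put $\psi(y)=\lambda^d+(y-x_0)^d$. For a small constant $c_1$ we have $c_1\lambda^{d-k}h^k|P|\le\psi\le2$. Adding nonnegative multiples of $\varphi_1$ to

$$\psi/4\qquad\text{and}\qquad(\psi+c_1\lambda^{d-k}h^kP)/4$$

therefore gives two densities in $\mathcal G$. Call their distributions $\mu$ and $\mu'$. The function $\varphi_1$ vanishes on $J$ and on all long and short bins. In particular, the vector of long counts has the same law under $\mu$ and $\mu'$.

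*Comparison of masses.* For an interval $V\subset J$, let $V^+$ be the union of $V$ and the short windows meeting it. Let $I$ be the result of applying this operation to the middle half of $I_0$. For small $\theta_0$,

$$I\subset I_0,\qquad I^{++}\subset J,\qquad|I^{++}\setminus I|\le4\theta_0h.$$

In case (b) the short windows are disjoint within $J$, so $I^{++}=I$.

Let $\mathcal S$ be the set of short bins whose windows meet $I$. Let $\bar f$ be the estimate obtained by emptying all bins except the long ones. We claim that, for every sample,

$$\int_If_n\le\int_{I^+}\bar f+D\sum_{j\in\mathcal S}N_j,\qquad\int_{I^+}\bar f\le\int_{I^{++}}f_n. \tag{13}$$

For the first inequality, empty all bins that are neither long nor in $\mathcal S$. The resulting estimate is nonnegative and equals $f_n$ on $I$. By (8), its integral over $I^+$ is the stated right side.

For the second, empty only the short bins whose windows meet $I^+$. The resulting estimate is nonnegative and equals $\bar f$ on $I^+$. By (8), its integral over $I^{++}$ is at most that of $f_n$.

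Take expectations in (13), under $\mu'$ in the first inequality and under $\mu$ in the second. Since $\bar f$ has the same law in both,

$$c\lambda^{d-k}h^{k+1}\le\mu'(I)-\mu(I)\le C\lambda^d|I^{++}\setminus I|+\int_{A_{\mathcal S}}\psi+2R. \tag{14}$$

*The contribution of the short bins.* Cut $I$ into $\nu\le1/\theta_0$ equal intervals with midpoints $x_a$. Let $\mathcal S_a$ be the set of short bins whose windows meet the $a$-th of them. These windows lie within $2h/\nu$ of $x_a$. Apply (11) to the density equal to $(y-x_a)^d$ plus a multiple of $\varphi_1$. This gives

$$\int_{A_{\mathcal S_a}}(y-x_a)^d\,dy\le C(h/\nu)^{d+1}+2R.$$

We have $\psi(y)\le C\lambda^d+C(y-x_a)^d$ for every $a$, and $|A_{\mathcal S}|\le\tau h$. Hence

$$\int_{A_{\mathcal S}}\psi\le C\big(\lambda^d\tau h+\nu^{-d}h^{d+1}+\nu R\big).$$

The left side of (14) is at least $ch^{d+1}$. Fix $\nu$ so large that it absorbs the term $C\nu^{-d}h^{d+1}$. We obtain, with a constant $C_1\ge1$,

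$$\lambda^{d-k}h^{k+1}\le C_1\lambda^d\big(|I^{++}\setminus I|+\tau h\big)+C_1R. \tag{15}$$

Require also $\theta_0\le1/(10C_1)$. In case (a) take $\lambda=h$. In case (b) take $\lambda=h(2C_1\tau)^{-1/k}$, which lies in $[h,1]$. In both cases the first term on the right of (15) is at most half the left side, and the assertions follow. ∎

**Proof of Theorem 1(i) and (ii).** Let $\gamma$ be the asserted value and $h=n^{-1/(2\gamma+1)}$. Suppose that $R\le\eta h^\gamma$, where $\eta\le1$ is a small constant. Then $nR^2\le1/h$. We derive a contradiction, using constants that do not depend on $\eta$.

Each of the following sets has measure at most $1/10$:

- the set where $e>10R$;
- the exceptional set of Lemma 6;
- the union of the windows with $p_j>10|U_j|$;
- in the normed case, the union of the windows with $\sqrt{np_j}>1+CnR|U_j|$, for a suitable $C$ (by Lemma 4).

Choose $x\in[0,1/2]$ outside them. Put $\beta=1/2$ in case (i) and $\beta=1$ in case (ii). Then (6) becomes

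$$|P(x)|\le CR\|P\|_\infty+C\sum_{j\le k}(\ell_j/h)^\beta|\langle P\rangle_j|. \tag{16}$$

The choice $P=1$ gives $k\ge1$ and $\ell_1\ge ch$. The choice $P(y)=y-\langle y\rangle_1$, together with Lemma 6(a), then gives $k\ge2$ and

$$ch\le\alpha(\ell_2/h)^\beta+(\ell_3/h)^\beta,\qquad\alpha\ge ch. \tag{17}$$

Consider first a normed estimator with $q=2$ and $\gamma=2$. Here (17) gives $\alpha\ell_2\ge ch^2$. On the other hand, (9) with $i=d=2$ and (16) give $\alpha\ell_2\le CR$. This is a contradiction for small $\eta$.

In the other cases, define $t_2=3$ and $t_{i+1}=(1+1/\beta)t_i+1$, so that $t_q=\gamma$. Put $V_i=\alpha^2\ell_2\cdots\ell_i$, and consider the statement

$$k\ge i\quad\text{and}\quad V_i\ge ch^{t_i}. \tag{18}$$

If the first term of the sum in (17) is the larger one, then $\alpha^{1/\beta}\ell_2\ge ch^{1+1/\beta}$. With $\alpha\ge ch$, this gives (18) for $i=2$. If the second is larger, then $\ell_2\ge\ell_3\ge ch^{1+1/\beta}$. Hence $V_3\ge ch^{4+2/\beta}\ge ch^{t_3}$, which is (18) for $i=3$.

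Now suppose (18) holds for some $i\le q$. By (9) and (16),

$$V_i\le CR+C(\ell_{i+1}/h)^\beta.$$

Since $t_i\le\gamma$, the term $CR$ is at most $V_i/2$ for small $\eta$. Thus $\ell_{i+1}\ge chV_i^{1/\beta}$, and (18) holds for $i+1$. After finitely many steps we reach $k\ge q+1$, which contradicts the width. ∎

**Proof of Theorem 1(iii).** The case $q=2$ follows from (ii), so let $q\ge3$. Put $h_0=n^{-1/(2\gamma+1)}$. We may assume $R\le h_0^\gamma$, and we must show $R\ge ch_0^\gamma$.

Let $\theta\le\theta_0$ be a small constant, and let $Q(\ell)$ be the number of windows longer than $\ell$. Then $\int_0^\infty Q(\ell)\,d\ell\le q$. Since the integral of $1/h$ diverges at zero, there is $h\in[c(\theta)h_0,h_0]$ with $Q(\theta h)\le1/(100h)$.

Place at least $1/(3h)$ disjoint open intervals of length $h$ in $[0,1/2]$. At most $1/(50h)$ of them contain an endpoint of a window longer than $\theta h$. Note also that $R\sqrt{nh}\le1$. By (12) and Markov's inequality, one of the other intervals, say $J$, satisfies

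$$\int_Je\le CRh,\qquad\sum_{j:\,U_j\subset J,\ |U_j|\le\vartheta h}p_j\le Ch\big(\sqrt\vartheta+R\big) \tag{19}$$

for both $\vartheta=\theta$ and $\vartheta=h^{1/(2q+1)}$. Here $C$ does not depend on $\theta$.

All short windows of $J$ have length at most $\theta h$. Fix $\theta$ with $C\sqrt\theta\le\theta_0/2$. For large $n$, the general hypotheses of Lemma 8 then hold with $\tau=\theta_0$.

If there are $q$ long bins, then (7) and (19) give $R\ge ch^q$. If $q$ is odd and there are at most $q-1$ long bins, Lemma 8(a) gives the same bound. If $q$ is even and there are at most $q-2$ long bins, it gives $R\ge ch^{q-1}$.

There remains the case of even $q$ and exactly $q-1$ long bins. The short windows inside $J$ are then disjoint, and the same bins are read throughout each of them. By (7), (19) and $\gamma\ge q+1/2$, they satisfy

$$\sum|U_j|^{q+1}\le CRh\le Ch^{q+3/2}.$$

Let $\vartheta=h^{1/(2q+1)}$. Those of these windows that are longer than $\vartheta h$ have total length at most $Ch^{3/2}\vartheta^{-q}=Ch\sqrt\vartheta$. By (11) with $f=1$, their bins have total measure at most $Ch\sqrt\vartheta$. By (19), the same is true of the bins of the other short windows inside $J$.

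For large $n$, Lemma 8(b) therefore applies with $\tau=Ch^{1/(4q+2)}$. It gives

$$R\ge c\,h^{\,q+1-\frac1{(4q+2)(q-1)}}\ge c\,h^{\,q+1-\frac1{4q^2}}.$$

In every case $R\ge ch^\gamma\ge c'h_0^\gamma=c'\rho_n(\gamma)$. ∎
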